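\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\msign}{msign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Is the Full-Rank Step Necessary?\\ Unbiased Muon Updates from Compressed Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
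\maketitle

\begin{abstract}
\noindent GUM (GaLore Unbiased with Muon) debiases low-rank gradient projection by occasionally storing a full-size momentum. What it makes unbiased is the input of Muon's orthogonalization. We ask whether the output, which is the step actually taken, can be unbiased, and whether the full-size momentum can then be avoided. We answer both questions in the limit of large dimension. On square layers, every optimizer whose step is unbiased for Muon's, with bounded variance, must store the momentum almost losslessly with positive probability. This holds for arbitrary nonlinear states. For linear sketches of a Gaussian momentum we determine the exact trade-off between bias and variance, and show that low-rank projection is optimal among all sketches. At rank $r$ on an $m\times m$ layer, bias $\eps$ costs variance $(m/r)^{(4/\pi^2+o(1))/\eps^2}$. On a wide $m\times n$ layer there is a phase transition: the bias can be removed at bounded variance exactly when $r>m^2/n$. For worst-case momenta of given condition number, we locate the threshold rank within a factor of four.
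\end{abstract}

\section{Introduction}

Optimizer states take up much of the memory used to train a large language model. Muon~\cite{muon} stores a momentum $M\in\RR^{m\times n}$, $m\le n$, for each layer. It steps along the polar factor $\msign(M)=UV^\top$, where $M=U\Sigma V^\top$ is the compact SVD. GaLore~\cite{galore} saves memory by keeping only $P^\top M$, where $P\in\RR^{m\times r}$ has orthonormal columns. The discarded part causes a bias that can prevent convergence~\cite{golore}.

Pan et al.~\cite{gum} address this with GUM. With probability $1-q$ a layer accumulates $PP^\top G/(1-q)$, and with probability $q$ it accumulates the full-size residual $(I-PP^\top)G/q$. The mean is the gradient $G$, and GUM converges. The rare full-size buffer is its main cost, and later methods obtain convergence without it~\cite{pmrc,dram}.

Convergence is a weaker property than taking Muon's step on average. The latter is what one needs if averaging over workers, or over many small steps, is to recover the uncompressed optimizer. It does not follow from an unbiased input, since $\msign$ is nonlinear and ignores the weights $1/q$ and $1/(1-q)$. This leads to our question.

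\begin{center}
\emph{Can a compressed optimizer take Muon's step in expectation without ever storing the full momentum?}
\end{center}

Our contributions are the following.
\begin{itemize}
\item We prove that on square layers the answer is no, for every optimizer of bounded variance (Theorem~\ref{thm:general}). The state may be quantized, factorized or chosen adaptively, and the current gradient may be read in full. A state that always loses a fraction $\delta$ of the momentum's energy leaves a squared bias of order at least $\delta$, up to a logarithm.
\item We compute the exact bias--variance frontier over all linear sketches and all update rules, for Gaussian momentum (Theorem~\ref{thm:frontier}). It is attained by a random low-rank projection, with a three-term recurrence in place of Newton--Schulz. The frontier yields the exponential law for square layers and the threshold $r=m^2/n$ for wide ones.
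\item We show that the answer is yes for every sufficiently well-conditioned momentum, with no distributional assumption. The rank we use is optimal within a factor of four (Theorem~\ref{thm:worst}).
\end{itemize}

\section{Related Work}

\textbf{Memory-Efficient Muon. } GUM combines GaLore with the layerwise sampling of LISA~\cite{lisa}. GoLore~\cite{golore} uses random subspaces, and DRAM~\cite{dram} mixes principal and random ones. PMRC~\cite{pmrc} adds the current residual gradient to a projected Muon step. MuonQ~\cite{muonq} quantizes the momentum. The guarantees in this line concern stationarity or unbiased gradients. Xie~\cite{xie} computes Muon's mean step under Gaussian noise, and Smirnova and Kravatskiy~\cite{sign} show that sign compression can destroy descent. We know of no earlier bound on the bias of the step that covers all update rules.

\textbf{Debiasing Sketched Matrix Functions. } The closest work concerns inverses. Derezi\'nski et al.~\cite{inversion} study the bias of the inverse of a sketch. LeJeune et al.~\cite{lejeune} show that a sketched resolvent behaves like the true resolvent at a shifted point. Romanov et al.~\cite{romanov} undo this shift to debias a regularized Newton step, which works when the sketch size exceeds the effective dimension. Theorem~\ref{thm:worst}(i) builds on that shift. We continue it to complex arguments and control the variance there. These works analyze particular estimators, whereas our lower bounds hold for all of them.

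\textbf{Random Matrix Tools. } We use Wiener chaos~\cite{janson} and the role of Chebyshev polynomials as its large-matrix limit~\cite{biane}. The crossing estimate in Lemma~\ref{lem:decouple} follows Bandeira et al.~\cite{bbvh}. Lemma~\ref{lem:path} is a matrix analogue of bounding the number of paths in a graph through a perfect matching~\cite{alon}. The mechanism behind Theorem~\ref{thm:general} is the decorrelation of eigenvectors of correlated matrices~\cite{bun}. Here the optimizer chooses the correlation, so we must handle arbitrary couplings.

\section{Algorithm}

\subsection{Unbiased Gradients and Unbiased Updates}

For matrices with $d$ rows, write $\ip XY=\tr(X^\top Y)/d$ and $\|X\|^2=\ip XX$. For random matrices, write $\Lt X^2=\EE\|X\|^2$. Suppose an optimizer steps along $Y$ where Muon would step along $\msign(M)$. Let $\bar Y$ be the mean of $Y$ over the optimizer's random seed, with the gradients held fixed. Its \emph{bias} is $\Lt{\bar Y-\msign(M)}$ and its \emph{second moment} is $\Lt Y^2$. For $M$ of full rank, Muon itself has bias $0$ and second moment $1$.

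\begin{lemma}[The GUM update is biased]
Let $0<r<m$, and let the first gradient $G$ of a period have full rank. Split its singular vectors as $U=[U_1\ U_2]$ and $V=[V_1\ V_2]$, where $P=U_1$. The mean of GUM's first step is $(1-q)U_1V_1^\top+qU_2V_2^\top$. It is a multiple of $\msign(G)$ only if $q=1/2$.
\end{lemma}
\begin{proof}
Since $\msign$ ignores positive scalars, the two branches return $U_1V_1^\top$ and $U_2V_2^\top$. These are linearly independent and sum to $\msign(G)$.
\end{proof}

This is consistent with Lemma~1 of~\cite{gum}, which concerns the input of Newton--Schulz. An unbiased step is easy to obtain if a full buffer is allowed: with probability $q$ store $M$ and return $\msign(M)/q$, and otherwise return $0$. We call this the \emph{sampled full step}. Its second moment is $1/q$.

\subsection{A Debiasing Replacement for Newton--Schulz}

Let $y\in(0,1]$ be the aspect ratio. Let $\nu_y$ be the semicircle law with center $1+y$ and radius $2\sqrt y$. With $U_j$ the Chebyshev polynomials of the second kind, its orthonormal polynomials and the coefficients of $x^{-1/2}$ are
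\begin{equation}\label{eq:cj}
\varphi_j(x)=U_j\Big(\frac{x-1-y}{2\sqrt y}\Big),\qquad c_j=\int x^{-1/2}\varphi_j(x)\,d\nu_y(x).
\end{equation}
Algorithm~\ref{alg} keeps a fraction $\rho$ of the momentum. As in GUM, $\rho$ may be random. We write $\mu_k=\EE\rho^k$ and assume $\mu_1>0$. Projection turns out to shrink the $j$-th Chebyshev component of the mean step by the factor $\mu_{j+1}$. The algorithm undoes this, with a ridge parameter $\lambda$.

\begin{algorithm}[h]
\caption{Low-rank Muon step with Chebyshev debiasing}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} aspect ratio $y$, law of $\rho\in[0,1]$, degree $J$, ridge $\lambda\ge0$.
\STATE Draw $\rho$, set $r=\lfloor\rho m\rfloor$, and draw a uniformly random $P\in\RR^{m\times r}$ with $P^\top P=I$.
\STATE Accumulate $R=P^\top M$ from the projected gradients. Set $X_{-1}=0$ and $X_0=R$.
\FOR{$j=0$ {\bfseries to} $J-1$}
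\STATE $X_{j+1}=y^{-1/2}\big(RR^\top-(1+\rho y)I\big)X_j-\rho X_{j-1}$
\ENDFOR
\STATE {\bfseries Return} $Y=P\sum_{j=0}^J\dfrac{c_j}{\lambda+\mu_{j+1}}X_j$.
\end{algorithmic}
\end{algorithm}

\section{Bias and Variance Analysis}\label{sec:analysis}

As in~\cite{gum}, the reference step is the exact polar factor. A \emph{standard} matrix with $n$ columns has independent $N(0,1/n)$ entries. A sequence of optimizers, indexed by the dimension, \emph{achieves} $(\eps,v)$ if its bias has limit superior at most $\eps$ and its second moment has limit superior at most $v$. We use two models.

\begin{assumption}[Arbitrary state]\label{asm:state}
Fix $a,b>0$ with $a^2+b^2=1$. The old momentum $A$ and the new gradient $B$ are independent standard $n\times n$ matrices, and $M=aA+bB$. The state $\cS$ consists of an independent seed and any measurable function of the seed and $A$. The step $Y$ is any measurable function of $(\cS,B)$.
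\end{assumption}

\begin{assumption}[Linear sketch]\label{asm:sketch}
$M$ is a standard $m\times n$ matrix and $m/n\to y\in(0,1]$. An independent seed determines an orthogonal projection $\Pi$ of the space $\RR^{m\times n}$. The fraction $\operatorname{rank}(\Pi)/(mn)$ converges in law to $\rho$. The step $Y$ is any measurable function of the seed and $\Pi M$.
\end{assumption}

Since $\msign$ ignores scale, every positive momentum coefficient corresponds to some $a$. An optimizer that is unbiased on all gradient sequences is in particular unbiased on the sequence $A,B$. Assumption~\ref{asm:sketch} covers GaLore, GoLore, DRAM and GUM with any replacement for Newton--Schulz. To see this, fix the first gradient of a period, which is all that their subspaces depend on. Then choose the second gradient so that the momentum equals $M$.

Under Assumption~\ref{asm:state}, define the \emph{recovery probability}
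\[
p(\delta)=\limsup_{n\to\infty}\ \sup_{D}\ \PP\big(\|D(\cS)-A\|^2\le\delta\big),
\]
where $D$ ranges over randomized decoders. Note that $\|A\|^2\to1$, so $\delta$ is a relative error.

\begin{theorem}[The full-rank step is necessary]\label{thm:general}
There is $c=c(a)>0$ with the following property. Under Assumption~\ref{asm:state}, every sequence of optimizers that achieves $(\eps,v)$ with $v\ge1$ satisfies
\[
\eps^2+v\,p(\delta)\ \ge\ \frac{c\,\delta}{\log(2v/\delta)}\qquad\text{for all }\delta\in(0,1].
\]
\end{theorem}

All proofs for this section are in Appendix~\ref{app:proofs}. Setting $\eps=0$ shows that an unbiased optimizer must retain the momentum to any fixed accuracy with probability $\Omega(1/(v\log 2v))$. The sampled full step retains it with probability $1/v$, so this is tight up to the logarithm.

If instead $p(\delta)=0$ for some $\delta$, then $v\ge\frac\delta2\exp(c\delta/\eps^2)$. This applies to every state with $s$ bits per entry besides the seed. Indeed, once the seed and the decoder's randomness are fixed, there are at most $2^{sn^2}$ outputs. Bounding the Gaussian density by its maximum shows that each is within squared distance $\delta$ of $A$ with probability at most $(e\delta)^{n^2/2}$. Hence $p(\delta)=0$ for $\delta<4^{-s}/e$. In particular, no stochastic rounding scheme makes quantized Muon unbiased at bounded variance.

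For linear sketches we can give the exact answer.

\begin{theorem}[Exact frontier]\label{thm:frontier}
Under Assumption~\ref{asm:sketch}, every sequence of optimizers that achieves $(\eps,v)$ satisfies
\[
\eps^2+\lambda v\ \ge\ F(\lambda):=\sum_{j\ge0}\frac{\lambda\,c_j^2}{\lambda+\mu_{j+1}}\qquad\text{for all }\lambda>0.
\]
For each $\lambda>0$, Algorithm~\ref{alg} with $J\to\infty$ slowly enough achieves a pair with equality.
\end{theorem}

Thus no entrywise mask, block-diagonal sketch or dense sketch improves on low-rank projection anywhere on the frontier.

\begin{corollary}\label{cor}
Under Assumption~\ref{asm:sketch}, the pair $(0,v)$ is achievable if and only if $v\ge v_0:=\sum_{j\ge0}c_j^2/\mu_{j+1}$. Moreover:
\begin{enumerate}
\item[(i)] For constant $\rho\in(0,1)$, we have $v_0<\infty$ if and only if $\rho>y$.
\item[(ii)] For constant $\rho\in(0,1)$ and $y=1$, the least bias achievable with second moment $v$ satisfies
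\[
\eps^2=\Big(\frac4{\pi^2}+o(1)\Big)\frac{\log(1/\rho)}{\log v}\qquad(v\to\infty).
\]
\item[(iii)] If $\EE\rho=q$, then $v_0\ge1/q$, with equality if and only if $\rho\in\{0,1\}$ almost surely.
\end{enumerate}
\end{corollary}

With $\rho=r/m$, part (i) is the threshold $r>m^2/n$. Part (iii) says that the best way to spend an average memory budget on an unbiased step is to store everything or nothing.

The corollary also separates two versions of GUM. The residual branch described above has rank $m-r$. If $r/m$ tends to a constant in $(0,1)$, then $\mu_k$ decays exponentially, and $v_0=\infty$ on square layers. The variant used in the experiments of~\cite{gum} stores a multiple of $(I-(1-q)PP^\top)M$. That map is invertible, so this variant retains enough information to be debiased.

The function $F$ has a direct meaning. The average of $N$ independent runs has mean squared distance $\text{bias}^2+(\Lt Y^2-\Lt{\bar Y}^2)/N$ from Muon's step. The best value is therefore $F(1/N)+O(1/N)$. On square layers with constant $\rho<1$, it decays only like $1/\log N$.

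Above a threshold, debiasing does not need Gaussian momentum. Let $\cM_m(\kappa)$ be the set of $m\times n$ matrices, with any $n\ge m$, whose singular values all lie in $[1,\kappa]$. Call a method \emph{uniformly debiased} if, as $m\to\infty$, its worst bias over $\cM_m(\kappa)$ tends to $0$ and its worst second moment has finite limit superior.

\begin{theorem}[Worst-case momentum]\label{thm:worst}
Fix $\kappa>1$ and $\rho\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\rho>\big(\frac{\kappa^2-1}{\kappa^2+1}\big)^2$, there is a uniformly debiased method $Y=P\psi(RR^\top)R$. Here $P$ is uniformly random with $\lfloor\rho m\rfloor$ columns, $R=P^\top M$, and $\psi$ is a polynomial computed from $R$.
\item[(ii)] If $\rho<\big(\frac{\kappa-1}{\kappa+1}\big)^2$, no method that uses only a linear sketch of dimension at most $\rho mn$, chosen independently of $M$, is uniformly debiased.
\end{enumerate}
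\end{theorem}

The ratio of the two thresholds is $(\kappa+1)^4/(\kappa^2+1)^2\le4$.

\section{Numerical Consequences}

We ran no training experiments. The following numbers evaluate the limiting formulas at $\rho=1/8$, the ratio of rank $512$ to width $4096$ used for GaLore in~\cite{gum}.

\textbf{Square layers.} Lemma~\ref{lem:coef} gives $\sum_{j\ge J}c_j^2\ge4/(\pi^2(J+1))$. Theorem~\ref{thm:frontier} with $\lambda=8^{-J}$ then gives
\[
v\ \ge\ 8^J\Big(\frac{32}{9\pi^2(J+1)}-\eps^2\Big).
\]
Table~\ref{tab} uses $J=7,14,34$.

\begin{table}[h]
\centering
\caption{Second moment on square layers at average memory fraction $1/8$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Bias & $0.2$ & $0.15$ & $0.1$ & $0$\\
\midrule
Any linear sketch of fixed size & $>10^4$ & $>10^9$ & $>10^{27}$ & $\infty$\\
Sampled full step & $\le8$ & $\le8$ & $\le8$ & $8$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Wide layers.} For a $4096\times14336$ feed-forward matrix, the threshold $m^2/n$ is about $1170$, so rank $512$ is below it.

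\section{Conclusions}

Removing the bias of a projected gradient does not remove the bias of Muon's step. On square layers, an unbiased step with bounded variance requires what GUM introduced for another reason, namely an occasional, essentially complete copy of the momentum. For well-conditioned momenta, including Gaussian momenta on wide layers, a fixed rank suffices above a threshold, provided that Newton--Schulz is replaced.

\appendix

\section{A Chaos Expansion of the Muon Update}

For a product of $k$ jointly Gaussian centered variables, $[\xi_1\cdots\xi_k]$ denotes its projection onto the $k$-th Wiener chaos. We apply brackets entrywise to matrix products. We use the following facts~\cite[Chapters 3--5]{janson}.
\begin{itemize}
\item Brackets are multilinear, and brackets of different degrees are orthogonal.
\item $\EE\big([\xi_1\cdots\xi_k][\eta_1\cdots\eta_k]\big)=\sum_{\sigma\in S_k}\prod_i\EE\,\xi_{\sigma(i)}\eta_i$.
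\item Conditioning a bracket on linear observations replaces each factor by its conditional mean.
\item On polynomials of fixed degree, the $L^2$ and $L^4$ norms are equivalent.
\end{itemize}

We also use the Marchenko--Pastur theorem~\cite{bs}. For standard $M$ with $m/n\to y\le1$, and continuous $f$ of polynomial growth,
\[
\tfrac1m\tr f(MM^\top)\to\int f(x)\,x^{-1}d\nu_y(x)\quad\text{in every }L^k.
\]
The extreme singular values of $M$ tend to $1\pm\sqrt y$ in probability.

Call a centered Gaussian $d\times d$ matrix $X$ \emph{flat} if $\Var(\tr C^\top X)\le4\|C\|_F^2/d$ for all $C$. Transposes of flat matrices are flat. Adding an independent Gaussian matrix turns $X$ into one with independent $N(0,4/d)$ entries. By Jensen's inequality, each moment of $\op X$ is therefore bounded independently of $d$. We pad $m\times n$ matrices with zero rows when needed.

\begin{lemma}[Decoupling]\label{lem:decouple}
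Let $X_1,\dots,X_k,X_1',\dots,X_k'$ be jointly Gaussian and flat, and let $D_i,D_i'$ be deterministic. Let superscripts denote independent copies of the whole family. Then
\begin{multline*}
\EE\ip{[D_0X_1D_1\cdots X_kD_k]}{[D_0'X_1'D_1'\cdots X_k'D_k']}\\
=\EE\ip{D_0X_1^{(1)}D_1\cdots X_k^{(k)}D_k}{D_0'X_1'^{(1)}D_1'\cdots X_k'^{(k)}D_k'}+O_k\Big(\frac1d\prod_i\op{D_i}\op{D_i'}\Big).
\end{multline*}
\end{lemma}
\begin{proof}
The left side is a sum over $\sigma\in S_k$. The term for $\sigma$ is the expectation on the right with $X_i'^{(i)}$ replaced by $X_i'^{(\sigma(i))}$. If $\sigma$ has an inversion, two of the copies alternate around the trace. Conditionally on the other copies, the term then equals
\[
\tfrac1d\,\EE\tr(Z_1F_1Z_2F_2Z_3F_3Z_4F_4).
\]
Here the $F_i$ are fixed, the $Z_i$ are flat, and $(Z_1,Z_3)$ is independent of $(Z_2,Z_4)$.

For unit vectors $u,w$, form the three-index tensors $T_1=\EE(Z_1^\top u\otimes Z_3)$ and $T_2=\EE(Z_2\otimes Z_4w)$. Then $u^\top\EE(Z_1F_1Z_2F_2Z_3F_3Z_4)w$ is the Euclidean inner product of $T_1$ with $(F_1\otimes F_2^\top\otimes F_3)T_2$. Flatness and Cauchy--Schwarz give $\|\EE(\xi Z_3)\|_F^2\le(4/d)\EE\xi^2$ for any scalar $\xi$. Hence $|T_1|^2\le(4/d)\EE|Z_1^\top u|^2\le16/d$, and likewise for $T_2$. The conditional term is thus at most $(16/d)\prod_i\op{F_i}$ in absolute value. Averaging over the other copies finishes the proof.
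\end{proof}

For a Gaussian $m\times n$ matrix $X$, put $\Phi_j(X)=y^{-j/2}[(XX^\top)^jX]$.

\begin{lemma}[Expansion]\label{lem:expand}
Let $M$ be standard with $m/n\to y$. Then $\Lt{\Phi_j(M)-\varphi_j(MM^\top)M}\to0$ and $\Lt{\Phi_j(M)}\to1$. Moreover $\sum_jc_j^2=1$, and
\[
\EE\ip{\msign(M)}{\Phi_j(M)}\to c_j,\qquad \Big\|\msign(M)-\sum_{j\le J}c_j\Phi_j(M)\Big\|_{L^2}^2\to\sum_{j>J}c_j^2 .
\]
\end{lemma}
\begin{proof}
The leading coefficient of $\varphi_j$ is $y^{-j/2}$. So $\Phi_j(M)$ is the orthogonal projection of $\varphi_j(MM^\top)M$ onto the chaos of degree $2j+1$. The squared norm of $\varphi_j(MM^\top)M$ tends to $\int\varphi_j^2d\nu_y=1$. That of its projection also tends to $1$, by Lemma~\ref{lem:decouple}, because $\EE MM^\top=I$ and $\EE M^\top M=(m/n)I$. Hence their difference tends to $0$.

The rest follows from $\msign(M)=(MM^\top)^{-1/2}M$, the Marchenko--Pastur theorem, and Parseval's identity in $L^2(\nu_y)$, where $\int x^{-1}d\nu_y=1$.
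\end{proof}

\begin{lemma}[Coefficients]\label{lem:coef}
If $y=1$, then $c_j=(-1)^j\frac{8(j+1)}{\pi(2j+1)(2j+3)}$, so $|c_j|\ge\frac2{\pi(j+1)}$. If $y<1$, then $c_j^2\sim\frac{(1-y)y^j}{\pi j}$ as $j\to\infty$.
\end{lemma}
\begin{proof}
Substitute $x=|1+\sqrt y\,e^{it}|^2$ in \eqref{eq:cj} and integrate by parts:
\[
c_j=\frac2\pi\int_0^\pi\frac{\sin((j+1)t)\sin t}{\sqrt x}\,dt=\frac{2(j+1)}{\pi\sqrt y}\int_0^\pi\sqrt x\,\cos((j+1)t)\,dt .
\]
For $y=1$ we have $\sqrt x=2\cos(t/2)$, which gives the first formula.

For $y<1$, put $\alpha_l=\binom{1/2}{l}$ and expand $\sqrt x=(1+\sqrt ye^{it})^{1/2}(1+\sqrt ye^{-it})^{1/2}$. This gives
\[
c_j=2(j+1)y^{j/2}\sum_{l\ge0}\alpha_l\alpha_{l+j+1}y^l .
\]
The ratio $\alpha_{l+j+1}/\alpha_{j+1}$ is at most $1$ in absolute value and tends to $(-1)^l$. So the sum is asymptotic to $\alpha_{j+1}\sqrt{1-y}$. Finally, $|\alpha_j|\sim1/(2\sqrt\pi\,j^{3/2})$.
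\end{proof}

\section{Proofs of Section~\ref{sec:analysis}}\label{app:proofs}

The lower bounds share one inequality. Let $\mathcal G$ be the information from which $Y$ is computed, and let $Z$ be a function of the gradients. Since $\EE\ip{\bar Y}Z=\EE\ip YZ=\EE\ip Y{\EE(Z\mid\mathcal G)}$, we have
\begin{equation}\label{eq:dual}
\EE\ip{\msign(M)}Z\ \le\ \Lt{\bar Y-\msign(M)}\,\Lt Z+\Lt Y\,\Lt{\EE(Z\mid\mathcal G)} .
\end{equation}
It therefore suffices to find a $Z$ that correlates with Muon's step and that the optimizer cannot predict.

\subsection{Proof of Theorem~\ref{thm:general}}

For $X\in\RR^{n\times n}$, let $\widehat X=\begin{pmatrix}0&X\\-X^\top&0\end{pmatrix}$. This map preserves inner products. So \eqref{eq:dual} also holds for $2n\times2n$ matrices $Z$, with $\widehat{\msign(M)}$ on the left. The matrices $\widehat A$ and $\widehat B$ are flat. Our test matrices are
\[
K=b\,(b^2I-a\widehat A)^{-1},\qquad Q_\ell(A,B)=[K\widehat BK\cdots\widehat BK]_B ,
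\]
with $\ell$ factors $\widehat B$. The subscript means that the bracket is taken in $B$ with $A$ fixed. Since $\widehat A$ is skew-symmetric, $\op K\le1/b$.

For $2n\times2n$ matrices with $n\times n$ blocks, let $T(D,D')$ be the $2\times2$ matrix with entries $\ip{D_{st}}{D'_{st}}$. Let $\Omega=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\one=(1,1)^\top$.

\begin{lemma}[Transfer formula]\label{lem:transfer}
For deterministic $D_i,D_i'$, put $T_i=T(D_i,D_i')$. Then
\[
\EE\ip{[D_0\widehat BD_1\cdots\widehat BD_\ell]}{[D_0'\widehat BD_1'\cdots\widehat BD_\ell']}
=\tfrac12\one^\top T_0\Omega T_1\cdots\Omega T_\ell\one+O_\ell\Big(\frac1n\prod_i\op{D_i}\op{D_i'}\Big).
\]
If all $D_i,D_i'$ are real rational functions of the same $\widehat A$, the main term is $\prod_i\ip{D_i}{D_i'}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:decouple} we may use independent copies of $\widehat B$. Integrate them from the last to the first. For any $C$,
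\[
\EE\,\widehat BC\widehat B^\top=\frac1n\begin{pmatrix}(\tr C_{22})I&-C_{21}^\top\\-C_{12}^\top&(\tr C_{11})I\end{pmatrix}.
\]
The off-diagonal blocks go into the error, and the two normalized block traces are exchanged. Next, the normalized block traces of $D_i'\operatorname{diag}(x_1I,x_2I)D_i^\top$ form the vector $T_ix$. Iterating gives the formula.

For functions of the same $\widehat A$, the two diagonal entries of $T_i$ are equal, since $AA^\top$ and $A^\top A$ have the same spectrum. The off-diagonal entries are also equal, since $D_{21}=-D_{12}^\top$. Hence $T_i\one=\ip{D_i}{D_i'}\one$.
\end{proof}

\begin{lemma}[Correlation with Muon's step]\label{lem:overlap}
We have $\Lt{Q_\ell}\to1$. For odd $\ell$,
\[
\lim_{n\to\infty}\EE\ip{\widehat{\msign(M)}}{Q_\ell}\ \ge\ \frac b{\pi(\ell+1)} .
\]
\end{lemma}
\begin{proof}
Define monic polynomials by $u_0=1$, $u_1=x$ and $u_{k+1}=xu_k+u_{k-1}$. Then $u_k(is)=i^kU_k(s/2)$, and $\sum_ka^ku_k(x)=(b^2-ax)^{-1}$ uniformly for $x\in i[-2,2]$. The eigenvalues of $\widehat A/i$ follow the semicircle law on $[-2,2]$ in the limit. Therefore, with convergence of all moments,
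\begin{equation}\label{eq:limits}
\|u_k(\widehat A)\|^2\to1,\qquad\ip{u_k(\widehat A)}K\to ba^k,\qquad\|K\|^2\to b^2\sum_ka^{2k}=1 .
\end{equation}
Lemma~\ref{lem:transfer} now gives $\Lt{Q_\ell}\to1$.

Consider a word $w=\widehat A^{k_0}\widehat B\widehat A^{k_1}\cdots\widehat B\widehat A^{k_h}$ of length $k$, and put
\[
W=[u_{k_0}(\widehat A)\widehat Bu_{k_1}(\widehat A)\cdots\widehat Bu_{k_h}(\widehat A)]_B .
\]
This is a polynomial in $(A,B)$ with leading part $w$, so its projection onto the $k$-th chaos is $[w]$. Lemma~\ref{lem:transfer} gives $\Lt W\to1$, and Lemma~\ref{lem:decouple} gives $\Lt{[w]}\to1$. Hence $\Lt{W-[w]}\to0$. If $h\ne\ell$, then $W$ is orthogonal to $Q_\ell$. If $h=\ell$, then $\EE\ip W{Q_\ell}\to b^{\ell+1}a^{k-\ell}$ by \eqref{eq:limits}.

Expanding $\widehat M=a\widehat A+b\widehat B$ into words gives
\[
\EE\ip{[\widehat M^k]}{Q_\ell}\to\binom k\ell a^{2(k-\ell)}b^{2\ell+1}=\frac1b\,\PP(N=k+1).
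\]
Here $N$ counts independent trials, each with success probability $b^2$, up to the $(\ell+1)$-th success.

We have $\widehat{\Phi_j(M)}=(-1)^j[\widehat M^{2j+1}]$. By Lemmas~\ref{lem:expand} and~\ref{lem:coef} and Cauchy--Schwarz, the limit in the statement is
\[
\frac1b\sum_j|c_j|\,\PP(N=2j+2)\ \ge\ \frac4{\pi b}\,\EE\frac{1\{N\text{ even}\}}N\ \ge\ \frac4{\pi b}\cdot\frac{\PP(N\text{ even})^2}{\EE N}.
\]
For odd $\ell$, $N$ is a sum of an even number of i.i.d.\ variables. So $\EE(-1)^N\ge0$ and $\PP(N\text{ even})\ge1/2$. Finally, $\EE N=(\ell+1)/b^2$.
\end{proof}

\begin{lemma}[Unpredictability]\label{lem:unpredictable}
Let $\gamma=(ab^3/36)^2$. For every $\ell$ and $\delta\in(0,1]$,
\[
\limsup_{n\to\infty}\Lt{\EE(Q_\ell\mid\cS,B)}^2\le2p(\delta)+e^{-\gamma\delta(\ell+1)/2}.
\]
\end{lemma}
\begin{proof}
Draw $A'$ from the conditional law of $A$ given $\cS$, conditionally independently of $(A,B)$. Then $A'$ is standard, and $B$ is independent of $(A,A')$. Let $K'=K(A')$ and $T=T(K,K')$, and let $\zeta$ be the larger absolute row sum of $T$. Always $\zeta\le b^{-2}$. By Lemma~\ref{lem:transfer},
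\begin{equation}\label{eq:replica}
\Lt{\EE(Q_\ell\mid\cS,B)}^2=\EE\ip{Q_\ell(A,B)}{Q_\ell(A',B)}\le\EE\zeta^{\ell+1}+O(1/n).
\end{equation}

The first block row of $K$ is
\[
K_{11}=b^3(b^4I+a^2AA^\top)^{-1},\qquad K_{12}=ab^{-2}K_{11}A,
\]
and $\|K_{11}\|^2+\|K_{12}\|^2=\|K\|^2$. Positive definiteness gives $T_{11}\ge0$. Changing the sign of $A'$ preserves $T_{11}$ and changes the sign of $T_{12}$. So for one choice of $A''=\pm A'$, with $K''=K(A'')$,
\[
|T_{11}|+|T_{12}|=\tfrac12\big(\|K\|^2+\|K'\|^2-\Delta^2\big),\qquad\Delta^2=\|K_{11}-K_{11}''\|^2+\|K_{12}-K_{12}''\|^2 .
\]

Suppose $\op A,\op{A'}\le3$, which has probability $1-o(1)$. Then $K_{11}\succeq(b^3/9)I$. Also
\[
K_{11}(A-A'')=\frac{b^2}a(K_{12}-K_{12}'')-(K_{11}-K_{11}'')A'' .
\]
Hence $\|A-A''\|\le(9/b^3)(4/a)\Delta$, that is, $\Delta^2\ge\gamma\|A-A''\|^2$. The second row is handled in the same way, with $-A^\top$ in place of $A$.

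By \eqref{eq:limits}, with probability $1-o(1)$,
\[
\zeta\le1+o(1)-\frac\gamma2\min_\pm\|A\pm A'\|^2 .
\]
Both $A'$ and $-A'$ are randomized decoders. So the minimum is at most $\delta$ with probability at most $2p(\delta)+o(1)$. Inserting this in \eqref{eq:replica} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For an integer $L\ge1$, let $Z=L^{-1/2}\sum_{i=L+1}^{2L}Q_{2i-1}$. The summands have different degrees in $B$. They are therefore orthogonal, and so are their conditional means given $(\cS,B)$. By Lemma~\ref{lem:overlap}, $\Lt Z\to1$, and the limiting correlation of $Z$ with Muon's step is at least $b/(4\pi\sqrt L)$. Then \eqref{eq:dual} and Lemma~\ref{lem:unpredictable} give
\[
\frac b{4\pi\sqrt L}\le\eps+\sqrt{v\big(2p(\delta)+e^{-\gamma\delta L}\big)} .
\]
Squaring, we obtain
\[
4\big(\eps^2+vp(\delta)\big)\ge\frac{b^2}{16\pi^2L}-2ve^{-\gamma\delta L}.
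\]
Put $\Lambda=\log(2v/\delta)\ge\log2$ and $L=\lceil C\Lambda/\delta\rceil$ with $C\ge2$. The first term on the right is at least $b^2\delta/(32\pi^2C\Lambda)$. The subtracted term is at most $\delta e^{-(\gamma C-1)\Lambda}$. For $C$ large, depending only on $a$, the latter bound is at most half of the former for all $\Lambda\ge\log2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frontier} and Corollary~\ref{cor}}

\begin{lemma}[Path inequality]\label{lem:path}
Let $M$ be standard with $m/n\to y$. Uniformly over orthogonal projections $\Pi$ of $\RR^{m\times n}$,
\[
\Lt{\Phi_j(\Pi M)}^2\le\Big(\frac{\operatorname{rank}\Pi}{mn}\Big)^{j+1}+o(1).
\]
Uniformly over orthogonal projection matrices $H,H'\in\RR^{m\times m}$,
\[
\EE\ip{\Phi_j(HM)}{\Phi_j(H'M)}=\Big(\frac{\tr HH'}m\Big)^{j+1}+o(1).
\]
\end{lemma}
\begin{proof}
The matrix $X=\Pi M$ is flat. By Lemma~\ref{lem:decouple}, the first quantity is $y^{-j}\EE\|X^{(1)}X^{(2)\top}\cdots X^{(2j+1)}\|^2+o(1)$. Since $X^{(i)}=\EE(M^{(i)}\mid X^{(i)})$, replacing each even-numbered $X^{(i)}$ by $M^{(i)}$ can only increase it.

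Write $\operatorname{rank}\Pi=\varrho mn$. We have $\EE\tr XX^\top=\varrho m$ and $\EE M^\top CM=(\tr C/n)I$. Integrating from the last factor to the first gives $y^{-j}\varrho(\varrho m/n)^j=\varrho^{j+1}+o(1)$.

The second claim is the same integration with no replacement, using $\EE\,HMM^\top H'=HH'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
\textbf{Lower bound.} Let $Z=\sum_{j\le J}t_j\Phi_j(M)$, and let $\mathcal G$ be generated by the seed and $\Pi M$. Then $\EE(Z\mid\mathcal G)=\sum_jt_j\Phi_j(\Pi M)$, and the summands are orthogonal given the seed. By \eqref{eq:dual}, Lemmas~\ref{lem:expand} and~\ref{lem:path}, and Cauchy--Schwarz,
\[
\sum_{j\le J}t_jc_j\le\eps\Big(\sum_{j\le J}t_j^2\Big)^{1/2}+\Big(v\sum_{j\le J}t_j^2\mu_{j+1}\Big)^{1/2}\le(\eps^2+\lambda v)^{1/2}\Big(\sum_{j\le J}t_j^2\,\frac{\lambda+\mu_{j+1}}\lambda\Big)^{1/2}.
\]
Take $t_j=\lambda c_j/(\lambda+\mu_{j+1})$ and let $J\to\infty$.

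\textbf{Upper bound.} Condition on $\rho>0$ and $P$, and put $H=PP^\top$. Then $R$ is standard with limiting aspect ratio $\rho y$. The recurrence in Algorithm~\ref{alg} gives
\[
X_j=\rho^{j/2}\,U_j\Big(\frac{RR^\top-(1+\rho y)I}{2\sqrt{\rho y}}\Big)R .
\]
Lemma~\ref{lem:expand}, applied to $R$, shows that $PX_j-\Phi_j(HM)\to0$ in $L^2$. Both terms vanish when $\rho=0$. The coefficients of the recurrence are bounded, so by dominated convergence the limit also holds after averaging over $\rho$.

Let $H'$ be an independent copy of $H$, with rank fraction $\rho'$. Then $\tr(HH')/m-\rho\rho'\to0$ in probability. Apply the second part of Lemma~\ref{lem:path} to the pairs $(H,H)$, $(H,H')$, $(H,I)$ and $(I,I)$. We obtain $\Lt{\Phi_j(HM)}^2\to\mu_{j+1}$ and
\[
\Lt{\EE(\Phi_j(HM)\mid M)-\mu_{j+1}\Phi_j(M)}^2\to\mu_{j+1}^2-2\mu_{j+1}^2+\mu_{j+1}^2=0 .
\]
For fixed $J$ and $\lambda\ge0$, the squared bias and the second moment therefore tend to
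\begin{equation}\label{eq:pair}
\sum_{j\le J}\frac{\lambda^2c_j^2}{(\lambda+\mu_{j+1})^2}+\sum_{j>J}c_j^2\qquad\text{and}\qquad\sum_{j\le J}\frac{\mu_{j+1}c_j^2}{(\lambda+\mu_{j+1})^2}.
\end{equation}
As $J\to\infty$, the first expression plus $\lambda$ times the second tends to $F(\lambda)$. A diagonal choice of $J$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $(0,v)$ is achievable, then $v\ge F(\lambda)/\lambda$, which increases to $v_0$ as $\lambda\downarrow0$. The converse is \eqref{eq:pair} with $\lambda=0$.

Part (i) follows from Lemma~\ref{lem:coef}. At $\rho=y$ the series diverges like the harmonic series.

For (iii), use $\mu_{j+1}\le q$ and $\sum_jc_j^2=1$. For $j\ge1$, $\mu_{j+1}=q$ holds exactly when $\rho\in\{0,1\}$ almost surely, and $c_j\ne0$ for large $j$.

For (ii), put $J_\lambda=\log(1/\lambda)/\log(1/\rho)$ and fix $\eta\in(0,1)$. The terms of $F(\lambda)$ with $j+1\le(1-\eta)J_\lambda$ sum to at most $\lambda^\eta$. Each term with $j+1\ge(1+\eta)J_\lambda$ is at least $c_j^2/(1+\lambda^\eta)$, and every term is at most $c_j^2$. Since $\sum_{j\ge J}c_j^2\sim4/(\pi^2J)$, we get $F(\lambda)\sim4/(\pi^2J_\lambda)$ as $\lambda\to0$. The lower bound follows from $\eps^2\ge F(\lambda)-\lambda v$ with $\lambda=1/(v\log^2v)$. For the upper bound, run Algorithm~\ref{alg} with $\lambda=1/v$. Its squared bias is at most $F(\lambda)$, and its second moment is at most $F(\lambda)/\lambda\le v$.
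\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}

We use two facts from free probability. First, take bounded deterministic symmetric matrices with a limiting spectral law, and independent uniformly rotated projections with limiting rank fractions. These are asymptotically free, with convergence of mixed moments in probability~\cite{cs}. Second, let $\mathsf p$ be a projection of trace $\rho$ that is free from $\mathsf e$. In the compressed algebra with trace $\tau/\rho$, the $k$-th free cumulant of $\mathsf{pep}$ is $\rho^{k-1}$ times that of $\mathsf e$~\cite[Lecture 14]{ns}. In particular, the moments of $\mathsf e$ are fixed polynomials in those of $\mathsf{pep}$.

The next lemma expands a resolvent into alternating centered words, in the manner of Haagerup~\cite{haagerup}. Here $\tau$ is the trace and $\|x\|_2^2=\tau(x^*x)$.

\begin{lemma}[Unbiased powers]\label{lem:free}
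Let $\mathsf e$ be self-adjoint with norm at most $\theta$, and let $\mathsf p,\mathsf p'$ be projections of trace $\rho>\theta^2$. Assume the three are free. Fix $t\in(\theta/\sqrt\rho,1)$. There are real polynomials $\psi_j$, whose coefficients are fixed polynomials in the moments of $\mathsf{pep}$, such that $Z_j=\mathsf p\psi_j(\mathsf{pep})\mathsf p$ and its analogue $Z_j'$ for $\mathsf p'$ satisfy
\[
\|Z_j\|_2\le C(\theta,\rho,t)\,t^j,\qquad\tau\big((Z_j-\mathsf e^j)(Z_j'-\mathsf e^j)\big)=0 .
\]
\end{lemma}
\begin{proof}
For $|z|>\theta$, define
\[
g=(z-\mathsf e)^{-1},\quad G=\tau(g),\quad h=g/G-1,\quad x=\mathsf p/\rho-1,\quad\omega=z-(1-\rho)/G .
\]
The real part of $zg$ is at least $1/2$, so $|G|\ge1/(2|z|)$. Both $h$ and $x$ have trace zero. Direct multiplication gives
\[
(z-\mathsf e)(1-hx)=\rho^{-1}(\omega-\mathsf e)\mathsf p+G^{-1}(1-\mathsf p).
\]
For large $|z|$ we have $h=O(1/z)$ and $\omega=\rho z+O(1)$. Multiply the identity on the left by $\mathsf p(\omega-\mathsf{pep})^{-1}\mathsf p$, which turns its right side into $\mathsf p/\rho=1+x$. Therefore
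\begin{equation}\label{eq:series}
\mathsf p(\omega-\mathsf{pep})^{-1}\mathsf p=(1+x)(1-hx)^{-1}g=g+G^{-1}\sum_{k\ge0}g\,x(hx)^k\,g .
\end{equation}
Let $Z_j$ be the coefficient of $z^{-j-1}$ in \eqref{eq:series}. The left side shows that it has the stated form, because the Laurent coefficients of $\omega$ are polynomials in the moments of $\mathsf e$.

By freeness, $\|x(hx)^k\|_2=\|x\|_2^{k+1}\|h\|_2^k$, and $\|x\|_2^2=(1-\rho)/\rho$. From $zg=1+\mathsf eg$ we get
\[
|z|^2\|g-G\|_2^2\le\theta^2\|g\|_2^2=\theta^2\big(\|g-G\|_2^2+|G|^2\big).
\]
Thus $\|h\|_2^2\le\theta^2/(|z|^2-\theta^2)$, and $\|x\|_2\|h\|_2<1$ whenever $|z|>\theta/\sqrt\rho$. The series in \eqref{eq:series} is therefore an $L^2$-valued analytic function on that region. On $|z|=t$ it is bounded in terms of $\theta,\rho,t$. Cauchy's estimate gives the first claim.

For the second claim, note that $\mathsf e^j$ is the coefficient of $z^{-j-1}$ in $g$. So it suffices to show that each term $g\,x(hx)^kg$ is orthogonal to each such term built from $\mathsf p'$, at any two values of $z$. Their inner product has the form $\tau(f_1wf_2w')$. Here $f_1,f_2$ are functions of $\mathsf e$, and $w,w'$ are alternating centered words that begin and end with $x$ and $x'$ respectively. Split each $f_i$ into a scalar and a centered part. All four resulting words are alternating and centered, so their traces vanish.
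\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
\textbf{Part (i).} Rescale $M$ by a known constant so that $E=MM^\top-I$ has $\op E\le\theta=(\kappa^2-1)/(\kappa^2+1)$. Then $\msign(M)=\sum_j\binom{-1/2}jE^jM$, and $P^\top EP=RR^\top-I$ is known from the sketch. Set
\[
Y=\sum_{j\le J}\binom{-1/2}jP\,\psi_j(RR^\top-I)\,R,
\]
where the coefficients of $\psi_j$ are evaluated at the empirical moments of $RR^\top-I$.

Fix $J$ and any sequence of admissible $M$. Pass to a subsequence along which the spectral law of $E$ converges. Let $V_j=P\psi_j(P^\top EP)P^\top$, and let $V_j'$ be an independent copy. These matrices are uniformly bounded. Asymptotic freeness and Lemma~\ref{lem:free} give
\[
\limsup\Lt{V_j}\le Ct^j,\qquad\|\EE V_j-E^j\|^2=\EE\ip{V_j-E^j}{V_j'-E^j}\to0 .
\]
Now $\op M\le\sqrt2$ and $|\binom{-1/2}j|\le1$. In the limit, the bias is at most $\sqrt2\sum_{j>J}\theta^j$ and $\Lt Y\le\sqrt2\,C/(1-t)$. The sequence was arbitrary, so these bounds hold for the suprema over $\cM_m(\kappa)$. Let $J\to\infty$ slowly.

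\textbf{Part (ii).} Suppose such a method exists, with second moment eventually at most $v$. Choose $y$ with $\rho<y<(\frac{\kappa-1}{\kappa+1})^2$, and let $M$ be standard with $m/n\to y$. Since $(1+\sqrt y)/(1-\sqrt y)<\kappa$, there is a constant $s$ for which the event $\mathcal E=\{sM\in\cM_m(\kappa)\}$ has probability $1-o(1)$.

Run the method on $sM$, and let $\mathcal G$ be generated by its seed and sketch. Put $\widetilde Y=Y\,1\{\PP(\mathcal E\mid\mathcal G)\ge1/2\}$. This is $\mathcal G$-measurable, and $\Lt{\widetilde Y}^2\le2\Lt{Y1_{\mathcal E}}^2\le2v$. The difference $Y1_{\mathcal E}-\widetilde Y$ is bounded in $L^2$ and vanishes with probability $1-o(1)$.

Let $Z=\sum_{j\le J}c_j\rho^{-j-1}\Phi_j(M)$, which is bounded in $L^4$. Since the bias on $\mathcal E$ tends to $0$,
\[
\EE\ip{\msign(M)}Z=\EE\ip{Y1_{\mathcal E}}Z+o(1)=\EE\ip{\widetilde Y}Z+o(1)\le\sqrt{2v}\,\Lt{\EE(Z\mid\mathcal G)}+o(1).
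\]
Lemmas~\ref{lem:expand} and~\ref{lem:path} now give $\sum_{j\le J}c_j^2\rho^{-j-1}\le2v$ for every $J$. This contradicts Lemma~\ref{lem:coef}, because $\rho<y$.
\end{proof}

\section{Limitations}

The dimension tends to infinity first in all our theorems, and we give no finite-size rates. The lower bounds concern a single step. They do not prevent a biased method from converging or from training well. The target is the exact polar factor. The proof of Theorem~\ref{thm:frontier} also applies to a fixed odd polynomial of $M$, with its own coefficients $c_j$, and $v_0$ is then a finite sum. The gap between the two thresholds of Theorem~\ref{thm:worst} remains open.

\end{document}
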